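# Ambiguity aversion and long-run mistakes in symmetric bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker chooses repeatedly among finitely many actions of unknown quality and, possibly, a safe action. She regards the qualities as independent and identically distributed, and she maximizes the expected discounted sum of one-period smooth ambiguity utilities. Outcomes come from a one-parameter exponential family with a positive log-concave density on the real line, such as the normal. We prove that greater ambiguity aversion weakly raises the probability of settling on an objectively suboptimal action. This holds for every discount factor, every prior with integrable utility, and every profile of true qualities in the support of the prior. The reason is that long-run choice maximizes a random score, and ambiguity aversion makes this score a less accurate signal of quality.

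*JEL classification:* C73; D81; D83

*Keywords:* Ambiguity aversion; Multiarmed bandits; Incomplete learning; Self-confirming equilibrium; Total positivity

## 1. Introduction

We study a decision maker (DM) who learns about an action only by taking it. She may abandon her best action after a few poor outcomes and never discover the error. Our question is whether ambiguity aversion makes such a long-run mistake more likely.

Battigalli, Francetich, Lanzani and Marinacci (2019, henceforth BFLM) argue that it does, and give results for problems with exactly one ambiguous action. They compare arbitrary degrees of ambiguity aversion when the DM is myopic, and aversion with neutrality when she is forward looking. They show by example that the conclusion can fail with several ambiguous actions, and conjecture that it is restored when the more informative actions are also the more ambiguous ones.

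With one ambiguous action, the only decision is when to stop. When all actions are ambiguous, the DM can never stop learning. Ambiguity aversion then attaches her to whichever action she knows best, and this may well be the best action. Two DMs with different attitudes soon collect different data, and neither data set need contain the other.

We answer the question for the multiarmed bandit with independent and ex-ante identical arms, with or without a safe arm. Outcomes belong to an exponential family with a positive log-concave density on the real line. The DM maximizes the expected discounted sum of her one-period smooth ambiguity utilities (Klibanoff et al., 2005). For any discount factor and any prior with integrable utility, Theorem 1 shows that greater ambiguity aversion:

(i) weakly raises the probability of a long-run mistake, at *every* profile of true qualities in the support of the prior;

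(ii) weakly lowers the long-run payoff, in the sense of first-order stochastic dominance, when the true qualities are i.i.d. draws from any distribution on that support.

In the normal model with constant absolute ambiguity aversion and no safe arm, the probability of finding the best of $K$ actions falls monotonically from $1$ to $1/K$ over the range of attitudes.

The argument has three steps. First, the DM settles on the action with the highest *floor*, the lowest value that its Gittins index would ever take. Second, ambiguity aversion tilts every comparison of indices toward the action that has been sampled more. Thus the link between information and ambiguity that BFLM propose to assume is here derived. Third, this tilt makes the floor depend more on early outcomes, and hence a less accurate signal of quality in the sense of Lehmann (1988). In population games, the first step also shows that steady states with long-lived learners approach quantal response equilibria, provided that there are no payoff ties in the limit.

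Our criterion agrees with that of BFLM when the DM is myopic or ambiguity neutral. Otherwise the two differ, because ours is dynamically consistent. We do not settle their conjecture for their dynamically inconsistent criterion.

*Related literature.* Incomplete learning goes back to Rothschild (1974); see also Easley and Kiefer (1988) and Brezzi and Lai (2000). Battigalli et al. (2015) show that ambiguity aversion enlarges the set of self-confirming equilibria. Our concern is the probability of reaching the bad ones. Banihashem et al. (2023) bound failure probabilities for myopic optimists and pessimists in Bernoulli bandits, but their bounds do not rank degrees of pessimism. BFLM mention in a footnote, without a formal statement, that they can prove a myopic version of their conjecture.

Anderson (2012), Li (2019), and Cohen and Treetanthiploet (2022) study index rules under ambiguity. Chancelier et al. (2009) show that risk aversion makes a risky arm less attractive relative to a safe one, the analog of inequality (4) below. Gittins and Wang (1992) and Yu (2011) show that, under conjugate and some other priors, the index decreases with prior information at a fixed mean. The part of Proposition 2 that compares a forward-looking DM with a myopic one is a variant of their result.

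We borrow the running minimum of the index from Weber (1992). Choi et al. (2018) use a similar device to represent search as discrete choice. For total positivity in sequential analysis, see Brown et al. (1979).

*Outline.* Section 2 sets up the problem and Section 3 describes long-run behavior. Section 4 contains the comparative dynamics, Section 5 treats population games, and Section 6 concludes. All proofs are in the appendix.

## 2. Framework

### 2.1. Static environment

There are $K\ge 1$ ambiguous actions. Action $i$ has an unknown *quality* $\theta_i$ in an open interval $\Theta$. There may also be a safe action with known payoff $r$; if there is none, we set $r=-\infty$.

**Assumption 1** *(Outcomes).* An action of quality $\theta$ yields an observable outcome with density
$$p_\theta(x)=p(x)e^{\theta x-\Lambda(\theta)},$$
where $p$ is a strictly positive log-concave density on $\mathbb R$ and $\Lambda(\theta)$ is the normalizing constant. Its expected payoff $R(\theta)$ is continuous and strictly increasing in $\theta$.

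The function $\Lambda$ is smooth and strictly convex, and outcomes are stochastically increasing in $\theta$. Each $p_\theta$ is continuous and bounded.

Ambiguity attitudes are described by a continuous, strictly increasing function $\phi$ on an interval containing all payoffs. We write $v=\phi\circ R$. An action whose quality is believed to have distribution $\nu$ has the one-period value
$$\bar V(\nu)=\phi^{-1}\Big(\int v\,d\nu\Big).\tag{1}$$

**Assumption 2** *(Symmetric prior).* The DM believes that the qualities are independent, with a common nondegenerate distribution $\mu$ such that $\int|v|\,d\mu<\infty$. The true qualities belong to $\operatorname{supp}\mu\subseteq\Theta$.

Both assumptions are maintained throughout.

### 2.2. Dynamic environment

In each period the DM takes one action, observes its outcome, and applies Bayes rule. Given the qualities, outcomes are independent. The *state* of an ambiguous action is the pair $(n,s)$ consisting of the number and the sum of its past outcomes. The posterior $\mu_{n,s}$ has density proportional to
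$$L_{n,s}(\theta)=e^{\theta s-n\Lambda(\theta)}$$
with respect to $\mu$. At each state this function is bounded in $\theta$, because $p$ has mass on both sides of every point. We write $S_n$ for the sum of the first $n$ outcomes that an action would generate, and $\mathbb P_\theta$ for their law under quality $\theta$.

Let $\bar V_t$ be the value (1) of the action taken in period $t$ under the belief held in that period, with $\bar V_t=r$ for the safe action. Given $\delta\in[0,1)$, the DM maximizes
$$\mathbb E\sum_{t\ge1}\delta^{t-1}\phi(\bar V_t).\tag{2}$$

### 2.3. Strategies

Formally, (2) is a Bayesian bandit problem with flow reward $v(\theta)$. For a stopping time $\tau\ge1$ of the future outcomes of an action, let
$$D_\tau(\theta)=\mathbb E_\theta\sum_{t=0}^{\tau-1}\delta^t\in\Big[1,\frac1{1-\delta}\Big].$$
The Gittins index $G$, in payoff units, is defined by
$$\phi(G(n,s))=\sup_{\tau\ge1}\frac{\int vD_\tau L_{n,s}\,d\mu}{\int D_\tau L_{n,s}\,d\mu}.\tag{3}$$
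The safe action has index $r$, and we put $G_0=G(0,0)$.

We use two standard facts (Gittins et al., 2011, Ch. 2; Lattimore and Szepesvári, 2020, Ch. 35). It is optimal always to take an action of highest index. The supremum in (3) is attained by stopping at the first date $t\ge1$ at which the index is no higher than its initial value.

The DM follows this index strategy and breaks ties symmetrically. Each ambiguous action receives an independent uniform label $\xi_i\in[0,1]$, ties go to the highest label, and the safe action loses all ties.

**Lemma 1.** *For $n\ge1$, $G(n,\cdot)$ is strictly increasing. For $\theta\in\operatorname{supp}\mu$, $\mathbb P_\theta$-a.s. the posterior concentrates at $\theta$ and $G(n,S_n)\to R(\theta)$.*

**Example 1** *(Normal model).* Let $p$ and $\mu$ be standard normal and $R(\theta)=\theta$. Let $\phi(x)=-e^{-\lambda x}/\lambda$, with $\phi(x)=x$ for $\lambda=0$. For $\lambda\neq0$, the function $\phi$ has constant sign, so the bounds on $D_\tau$ give
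$$0\le G(n,s)-\frac{s-\lambda/2}{n+1}\le\frac1{|\lambda|}\log\frac1{1-\delta}.\qquad\blacktriangle$$

## 3. Long-run behavior

**Definition 1.** The *floor* of action $i$ is $Y_i=\inf_{n\ge0}G(n,S^i_n)$. Its *score* is $Z_i=(Y_i,\xi_i)$. Scores are ordered lexicographically, and $i^*$ is the action with the highest score.

Given the qualities, scores are independent and the law of $Z_i$ depends only on $\theta_i$. By Lemma 1, $Y_i\le\min\{G_0,R(\theta_i)\}$ almost surely.

**Proposition 1.** *Almost surely, the objective expected payoff of the chosen action is eventually constant and equal to*
$$R_\infty=\begin{cases}R(\theta_{i^*})&\text{if }Y_{i^*}\ge r,\\ r&\text{otherwise.}\end{cases}$$

Long-run behavior is self-confirming. The DM learns the payoff of every action that she keeps using. Every other action has a one-period value no higher than its index, which is at most $R_\infty$. We say that she makes a *long-run mistake* if
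$$R_\infty<\max\{r,R(\theta_1),\dots,R(\theta_K)\}.$$

## 4. Comparative dynamics

We compare two DMs who face the same problem with the same prior, and who both satisfy Assumption 2. A tilde marks the objects of the second.

**Definition 2.** The DM $(\tilde\phi,\tilde\delta)$ is *more cautious* than $(\phi,\delta)$ if $\tilde\phi=\psi\circ\phi$ for a concave and strictly increasing $\psi$, and $\tilde\delta\in\{\delta,0\}$.

The main case is $\tilde\delta=\delta$, where only ambiguity aversion changes. Neither $\phi$ nor $\tilde\phi$ needs to be concave. Jensen's inequality in (3) gives
$$\tilde G\le G.\tag{4}$$
This settles the comparison of an ambiguous action with a safe one. It is silent on the comparison of two ambiguous actions.

### 4.1. Familiar and unfamiliar actions

**Proposition 2.** *Let the second DM be more cautious. For any states $(n,s)$ and $(n',s')$ with $n<n'$,*
$$G(n',s')>G(n,s)\ \Longrightarrow\ \tilde G(n',s')\ge\tilde G(n,s).$$

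In words, the less sampled action is the more ambiguous one, in the spirit of Jewitt and Mukerji (2017). For $\delta=0$ this follows from the argument of Diamond and Stiglitz (1974), because the ratio of the two posteriors is log-concave. For $\delta>0$, the index averages $v$ under a posterior reweighted by how long the DM expects to keep the action. These weights change with $n$, and the change can increase dispersion. The proof shows that it never outweighs the concentration of the posterior.

### 4.2. Accuracy of scores

For $z\in\mathbb R\times[0,1]$, let $F_\theta(z)=\mathbb P_\theta(Z>z)$ be the probability that an action of quality $\theta$ passes the threshold $z$.

**Proposition 3.** *Let the second DM be more cautious, and let $\theta<\theta'$ belong to $\operatorname{supp}\mu$. For all thresholds $z$ and $\tilde z$,*
$$F_\theta(z)>\tilde F_\theta(\tilde z)\ \Longrightarrow\ F_{\theta'}(z)\ge\tilde F_{\theta'}(\tilde z).$$

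This is Lehmann's ranking of signals. An action passes a threshold if its cumulative outcome stays above a boundary forever. By Proposition 2, the boundary of the cautious DM is stricter early and more lenient late. A path that dips early and then stays high is better evidence of quality than a path that dips late. So she discards the more promising paths and keeps the less promising ones.

### 4.3. Long-run mistakes

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that both DMs follow the index strategy for criterion (2), and that the second is more cautious.*

(i) *At every profile $(\theta_1,\dots,\theta_K)\in(\operatorname{supp}\mu)^K$, the second DM is at least as likely as the first to make a long-run mistake.*

(ii) *If the true qualities are drawn independently from any distribution $\nu$ on $\operatorname{supp}\mu$, then $R_\infty$ weakly first-order stochastically dominates $\tilde R_\infty$.*

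Part (i) involves no averaging over the truth. Greater ambiguity aversion therefore does not buy a lower probability of error at some profiles at the price of a higher one at others. In part (ii), the prior need not be correct. Taking $\psi$ to be the identity and $\tilde\delta=0$ shows that myopia has the same two effects.

**Example 2** *(Normal model, continued).* Suppose that there is a unique best action and no safe action. By Theorem 1, the probability of settling on the best action is nonincreasing in $\lambda\in\mathbb R$.

As $\lambda\to-\infty$, it tends to $1$. Indeed,
$$\theta_i\ge Y_i\ge\inf_n\frac{S^i_n+|\lambda|/2}{n+1},$$
and the right side converges a.s. to $\theta_i$ by the law of large numbers.

As $\lambda\to+\infty$, it tends to $1/K$. Indeed,
$$G(n,S_n)-G_0\ge\frac{S_n+n\lambda/2}{n+1}-\frac1\lambda\log\frac1{1-\delta},$$
which is positive for all $n\ge1$ with probability tending to one. The DM then keeps the first action that she tries. ▲

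**Example 3** *(Symmetry cannot be dropped).* Keep the outcomes and attitudes of Example 1, with $\delta=0$ and two actions. The prior on $\theta_1$ is uniform on $\{0,2\}$. The prior on $\theta_2$ puts mass $0.9$ on $3/2$ and $0.1$ on $-1$. The truth is $(2,3/2)$.

A neutral DM starts with action 2. With positive probability its posterior mean always exceeds $1$, and she makes a long-run mistake. For large $\lambda$, action 2 has a negative initial index, while the index of action 1 is always positive. A very averse DM thus takes the best action forever. ▲

## 5. Population games

Consider a game with finitely many roles, each occupied by a continuum of agents who choose among finitely many ambiguous actions. When the profile of action frequencies is $\sigma$, action $a$ in role $\iota$ has quality $\theta_{\iota a}(\sigma)$, which is continuous in $\sigma$. Agents regard qualities as constant, have a prior with $\operatorname{supp}\mu=\Theta$, and behave as in Section 2 with a fixed effective discount factor $\delta$.

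As in Fudenberg and He (2018), each agent survives to the next period with probability $\gamma$ and is otherwise replaced by a newcomer. A *steady state* solves
$$\sigma_{\iota a}=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P_{\theta_\iota(\sigma)}(a\text{ is chosen at age }t).$$
One exists by Brouwer's theorem. Let $Q_a(\theta)=\mathbb P_\theta(i^*=a)$ for a profile of qualities $\theta$.

**Proposition 4.** *Let $\sigma$ be a limit of steady states as $\gamma\to1$. Suppose that, within each role, the payoffs $R(\theta_{\iota a}(\sigma))$ differ from each other and from $G_0$. Then $\sigma_{\iota a}=Q_a(\theta_\iota(\sigma))$ for all $\iota$ and $a$.*

Thus $\sigma$ is a quantal response equilibrium (McKelvey and Palfrey, 1995), with independent scores in place of additively perturbed payoffs. The noise comes from the self-confirming beliefs of optimizing agents. By Theorem 1, at every payoff vector the weight that $Q$ puts on best replies is nonincreasing in ambiguity aversion.

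## 6. Concluding remarks

Theorem 1 uses only three properties of the two indices: Lemma 1, inequality (4), and Proposition 2. It therefore ranks any pair of index rules with these properties, whether or not they come from optimization.

Our comparisons are between distributions, and we make no claim path by path or about the speed of convergence. Two cases are not covered. The first is that of discrete outcomes, since the proof of Proposition 2 differentiates the stopping boundary. The second is the criterion of BFLM with $\delta>0$ and nonlinear $\phi$, to which the index theorem does not apply.

## Appendix A. Proofs and related material

### A.1. Long-run behavior

**Proof of Lemma 1.** Fix $(n,s)$ and let $\theta_0$ satisfy $R(\theta_0)=G(n,s)$. Since $D_\tau$ is bounded above and below, $G(n,s')-G(n,s)$ has the sign of
$$\sup_\tau\int\big(v-v(\theta_0)\big)D_\tau\,\frac{L_{n,s'}}{L_{n,s'}(\theta_0)}\,d\mu.$$
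The integrand is strictly increasing in $s'$ at every $\theta\ne\theta_0$, and $D_\tau\ge1$. So the supremum is strictly increasing in $s'$, which proves the first claim.

Under $\mathbb P_\theta$, we have $S_n/n\to\Lambda'(\theta)$ a.s. The concave functions $\eta\mapsto n^{-1}\log[L_{n,S_n}(\eta)/L_{n,S_n}(\theta)]$ then converge locally uniformly to a strictly concave function with maximum $0$ at $\theta$. Given a neighborhood of $\theta$, there is thus $\alpha>0$ such that these functions are eventually below $-2\alpha$ outside it and above $-\alpha$ on a smaller neighborhood. The latter has positive prior mass.

Hence the posterior concentrates at $\theta$. Since $v$ is continuous and integrable, we also have $\int|v-v(\theta)|\,d\mu_{n,S_n}\to0$. By (3), $|\phi(G(n,S_n))-v(\theta)|$ is at most $(1-\delta)^{-1}$ times this integral. □

If $Y=c$ and $c\notin\{G_0,R(\theta)\}$, then a.s. $G(n,S_n)=c$ for some $n\ge1$, which is a null event. Therefore
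$$\mathbb P_\theta(Y=c)=0\quad\text{for }c\notin\{G_0,R(\theta)\}.\tag{5}$$

**Proof of Proposition 1.** An ambiguous action is never taken when its index is below $\max\{r,Y_{i^*}\}$. So every action whose floor is below this number is taken finitely often. This settles the case $Y_{i^*}<r$.

If $Y_{i^*}\ge r$, the safe action is never taken, and it remains to consider actions $j\neq i^*$ with $Y_j=Y_{i^*}$. If the common floor is $G_0$, action $j$ is never tried, because $i^*$ always has a weakly higher index and a higher label. Otherwise, by (5) and independence, a.s. $R(\theta_j)=Y_{i^*}=R(\theta_{i^*})$. □

### A.2. Total positivity

A nonnegative function $f$ is TP$_2$ if $f(s,\theta)f(s',\theta')\ge f(s,\theta')f(s',\theta)$ whenever $s\le s'$ and $\theta\le\theta'$. The kernel $p(s'-s)$ is TP$_2$ because $p$ is log-concave. Integrating the product of two TP$_2$ kernels over their common variable gives a TP$_2$ kernel (Karlin, 1968).

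**Lemma 2.** *Let $b_t\in[-\infty,\infty]$, and let $a_T\ge0$ be summable. Put*
$$\Psi(s,\theta)=\sum_{T\ge0}a_T\,\mathbb P_\theta(s+S_t>b_t\text{ for }1\le t\le T).$$
*Then $e^{\theta s}\Psi(s,\theta)$ is TP$_2$. So is $e^{\theta s}\,\mathbb P_\theta(s+S_t>b_t\text{ for all }t\ge1)$.*

**Proof.** Pointwise limits preserve the property, so it suffices to treat finite sums. We use induction on the largest $T$, the case $T=0$ being trivial. Conditioning on the first outcome gives
$$e^{\theta s}\Psi(s,\theta)=e^{-\Lambda(\theta)}\int p(s'-s)\chi(s',\theta)\,ds',\qquad \chi(s',\theta)=e^{\theta s'}\big[a_0+\mathbf 1_{\{s'>b_1\}}\Psi_1(s',\theta)\big],$$
where $\Psi_1$ is a shorter sum of the same form.

On $s'>b_1$, the function $\chi$ is TP$_2$ by the inductive hypothesis, after absorbing $a_0$ into the constant term of $\Psi_1$. On $s'\le b_1$ it equals $a_0e^{\theta s'}$. For two points on opposite sides of $b_1$, the inequality holds because $\Psi_1$ is nondecreasing in $\theta$. So $\chi$ is TP$_2$, and so is the integral. □

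For a boundary $b=(b_n)_{n\ge0}$, let $E(b)=\{\xi>b_0\text{ and }S_n>b_n\text{ for all }n\ge1\}$.

**Lemma 3.** *Suppose that, for some $N\in\{0,1,\dots,\infty\}$, we have $\tilde b_n\ge b_n$ for $n<N$ and $\tilde b_n\le b_n$ for $n\ge N$. If $\mathbb P_\theta(E(b))>\mathbb P_\theta(E(\tilde b))$ and $\theta'>\theta$, then $\mathbb P_{\theta'}(E(b))\ge\mathbb P_{\theta'}(E(\tilde b))$.*

**Proof.** The hypothesis excludes $N=0$, and $N=\infty$ is trivial. Let $A=E(b)\setminus E(\tilde b)$ and $B=E(\tilde b)\setminus E(b)$, so that $\mathbb P_\theta(A)>\mathbb P_\theta(B)$.

Since $\mathbb P_\theta(E(b))>0$, the Hewitt–Savage zero–one law shows that the event $\{S_n\le b_n\text{ infinitely often}\}$ is $\mathbb P_\theta$-null. By stochastic monotonicity it is also $\mathbb P_{\theta'}$-null. Splitting by the last violation of $b$, we find that $B$ is a.s. the disjoint union over $n\ge N$ of
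$$B_n=\{\xi>\tilde b_0;\ S_t>\tilde b_t\text{ for }1\le t\le n;\ S_n\le b_n;\ S_t>b_t\text{ for }t>n\}.$$

Fix $n\ge N$ and put
$$h_n(s,\eta)=L_{n,s}(\eta)\,\mathbb P_\eta(s+S_t>b_{n+t}\text{ for all }t\ge1).$$
After date $n$, both $A$ and $B_n$ require only that the path stay above $b$. The likelihood of the first $n$ outcomes depends on $\eta$ only through $L_{n,S_n}(\eta)$. Hence
$$\mathbb P_\eta(A)=\int_{s>b_n}f_A(s)h_n(s,\eta)\,ds,\qquad \mathbb P_\eta(B_n)=\int_{s\le b_n}f_B(s)h_n(s,\eta)\,ds,$$
with $f_A,f_B\ge0$ independent of $\eta$.

By Lemma 2, $h_n$ is TP$_2$, so $\mathbb P_{\theta'}(B_n)\mathbb P_\theta(A)\le\mathbb P_\theta(B_n)\mathbb P_{\theta'}(A)$. Summing over $n$ and using $\mathbb P_\theta(B)<\mathbb P_\theta(A)$ gives $\mathbb P_{\theta'}(B)\le\mathbb P_{\theta'}(A)$. □

### A.3. Familiar and unfamiliar actions

Until the last step of this subsection, $\mu$ has finite support $\theta_1<\dots<\theta_J$. Subscripts now refer to these atoms rather than to actions.

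Let $v_\varepsilon=(1-\varepsilon)v+\varepsilon\tilde v$ for $\varepsilon\in[0,1]$, and let $h=\tilde v-v$. Since $v$ is a convex function of $v_\varepsilon$ and $\tilde v$ is a concave function of $v_\varepsilon$, the difference $h$ is a concave function of $v_\varepsilon$.

For *real* $n$ and $s$, let $\Gamma(\varepsilon,n,s)$ be the right side of (3) with $v_\varepsilon$ in place of $v$. As in Lemma 1, it is strictly increasing in $s$. Its limits as $s\to\mp\infty$ are $v_\varepsilon(\theta_1)$ and $v_\varepsilon(\theta_J)$. Let $D_j=D_\tau(\theta_j)$ for the optimal stopping time of Section 2.3, and let $\pi$ be the probability vector with
$$\pi_j\propto\mu_jL_{n,s}(\theta_j)D_j.$$

**Lemma 4.** *The vector $\pi$ is continuous and $\Gamma$ is continuously differentiable in $(\varepsilon,n,s)$, with*
$$\partial_\varepsilon\Gamma=\mathbb E^\pi h,\qquad \partial_s\Gamma=\operatorname{Cov}^\pi(v_\varepsilon,\theta)>0,\qquad \partial_n\Gamma=-\operatorname{Cov}^\pi(v_\varepsilon,\Lambda).$$

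**Proof.** The ratio in (3) is a smooth function $f(x,D)$ of $x=(\varepsilon,n,s)$ and of $D\in[1,(1-\delta)^{-1}]^J$, so $\Gamma$ is continuous. The ties $\Gamma(\varepsilon,n+t,s+S_t)=\Gamma(x)$ have probability zero for $t\ge1$. By dominated convergence, the maximizer $D(x)$ is continuous.

The difference $\Gamma(x')-\Gamma(x)$ lies between $f(x',D(x))-f(x,D(x))$ and $f(x',D(x'))-f(x,D(x'))$. Hence $\nabla\Gamma(x)=\nabla_xf(x,D(x))$, which gives the formulas. □

Fix $\varepsilon$ and a level $c\in(v_\varepsilon(\theta_1),v_\varepsilon(\theta_J))$. The equation $\Gamma(\varepsilon,n,b(n))=c$ defines a continuously differentiable curve $b$ with slope
$$m=b'(n)=\frac{\operatorname{Cov}^\pi(v_\varepsilon,\Lambda)}{\operatorname{Cov}^\pi(v_\varepsilon,\theta)}.\tag{6}$$

**Lemma 5.** *Along every such curve, $\mathbb E^\pi h$ is nondecreasing in $n$.*

**Proof.** By continuity in $c$, we may assume that the numbers $g_j=v_\varepsilon(\theta_j)-c$ are nonzero. They are negative for $j\le\ell$ and positive for $j>\ell$. We call these two sets of indices the lower and the upper *side*.

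*Step 1: Notation.* Let $U_j(n)=L_{n,b(n)}(\theta_j)D_j(n)$, so that $\sum_jg_j\mu_jU_j=0$. Put
$$N=\sum_{j>\ell}g_j\mu_jU_j,\qquad \omega_j=\frac{|g_j|\mu_jU_j}{N},\qquad w(x)=\sum_{j:\,\theta_j>x}\operatorname{sgn}(g_j)\,\omega_j.$$
The weights $\omega_j$ sum to one on each side. The function $w$ is the distribution function of the lower side for $x<\theta_{\ell+1}$, and the tail function of the upper side for $x\ge\theta_\ell$. It is positive exactly on $[\theta_1,\theta_J)$, and it equals one on $[\theta_\ell,\theta_{\ell+1})$.

For $x\in[\theta_1,\theta_J)$, let
$$\Omega(x)=\int_x^\infty w,\qquad M(x)=\frac1{\Omega(x)}\int_x^\infty\Lambda'w.$$
The function $M$ is strictly increasing. By (6), $m=M(\theta_1)$; in particular, $m$ is bounded.

We say that the curve is *contracting at $n$* if
$$\frac d{dn}\,\frac{\omega_i}{\sum_{j>i}\omega_j}>0\quad(\ell<i<J),\qquad\quad \frac d{dn}\sum_{j\le i}\omega_j<0\quad(1\le i<\ell).\tag{7}$$
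Steps 2 to 5 prove that it is contracting everywhere. A superscript $t$ denotes evaluation at $n+t$.

*Step 2: The law of motion and a bound.* With $\beta_t=b(n+t)-b(n)$,
$$D_j(n)=\sum_{T\ge0}\delta^T\,\mathbb P_{\theta_j}(S_t>\beta_t\text{ for }1\le t\le T).$$
The $T$-th probability is continuously differentiable in $(\beta_1,\dots,\beta_T)$. Its derivative in $\beta_t$ is minus the product of two factors. The first is
$$f_{jt}=\mathbb E_{\theta_j}\big[p_{\theta_j}(\beta_t-S_{t-1});\ S_u>\beta_u\text{ for }1\le u<t\big]\le\sup p_{\theta_j}.$$
The second is the probability of staying above the curve for $T-t$ more periods from $(n+t,b(n+t))$. The series can therefore be differentiated term by term, and the derivative is continuous in $n$.

By Assumption 1, $f_{jt}=f_tL_{t,\beta_t}(\theta_j)$ with $f_t$ independent of $j$. Define $q_t=\delta^tf_tN^t/N\ge0$ and $\rho_j^t=\omega^t_j/\omega_j$. Then $q_t\rho^t_j=\delta^tf_{jt}D_j^t/D_j$. So $\sum_{t\ge1}q_t\rho_j^t$ is bounded uniformly in $n$, and
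$$\frac d{dn}\log U_j=m\theta_j-\Lambda(\theta_j)-\sum_{t\ge1}q_t(m^t-m)\rho_j^t.\tag{8}$$

Now hold the curve fixed and raise the starting point $s$ from $b(n)$. Every $\beta_t$ falls at unit rate. Hence the logarithmic derivative in $s$ of the function in Lemma 2, with weights $a_T=\delta^T$, is $\theta_j+\sum_tq_t\rho^t_j$. By that lemma, this expression is nondecreasing in $j$.

For a nonempty set $I$ of indices on one side, let $\omega_I=\sum_{j\in I}\omega_j$ and $\rho_I^t=\omega_I^t/\omega_I$. Let $\theta_I$ and $\Lambda_I$ be the $\omega$-weighted averages of $\theta_j$ and $\Lambda(\theta_j)$ over $I$. If $I$ and $H$ are two such sets and $I$ lies entirely below $H$, averaging gives
$$\frac d{dn}\log\frac{\omega_I}{\omega_H}=\Lambda_H-\Lambda_I-m(\theta_H-\theta_I)-\sum_tq_t(m^t-m)(\rho_I^t-\rho_H^t),\tag{9}$$
$$\sum_tq_t(\rho_I^t-\rho_H^t)\le\theta_H-\theta_I.\tag{10}$$

*Step 3: Large $n$.* Let $m_\infty$ be the slope of the chord of $\Lambda$ between $\theta_\ell$ and $\theta_{\ell+1}$. The numbers $m_\infty\theta_j-\Lambda(\theta_j)$ are strictly increasing on the lower side, equal at $\ell$ and $\ell+1$, and strictly decreasing on the upper side. So the function
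$$x\mapsto\max_{j>\ell}\{x\theta_j-\Lambda(\theta_j)\}-\max_{j\le\ell}\{x\theta_j-\Lambda(\theta_j)\}$$
vanishes at $m_\infty$. Its slope is at least $\theta_{\ell+1}-\theta_\ell$. At $x=b(n)/n$ it is $O(1/n)$, because $\sum_jg_j\mu_jU_j=0$ and the $D_j$ are bounded above and below.

Thus $b(n)=nm_\infty+O(1)$. It follows that $\omega_j\to0$ for $j\notin\{\ell,\ell+1\}$, and that $m\to m_\infty$. The right side of (8) then tends to $m_\infty\theta_j-\Lambda(\theta_j)$, so (7) holds for all large $n$.

The set of $n$ at which (7) fails is closed and bounded above. Suppose that it is nonempty, and let $n$ be its largest element. Since (7) holds on $(n,\infty)$, for every $t\ge1$ we have
$$w^t\le w,\qquad w^t/w\text{ is nonincreasing on }[\theta_\ell,\theta_J).\tag{11}$$
We obtain a contradiction by proving (7) at $n$.

*Step 4: The upper side.* Fix $\ell<i<J$, and take $I=\{i\}$ and $H=\{j>i\}$. Then $\Lambda_H-\Lambda_I=M(\theta_i)(\theta_H-\theta_i)$. Since (7) holds after $n$, the numbers $d_t=\rho_I^t-\rho_H^t$ are nonnegative. Moreover
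$$m^t<M^t(\theta_i)\le M(\theta_i),$$
where the second inequality follows from (11) and the monotonicity of $\Lambda'$. The right side of (9) equals
$$\big(M(\theta_i)-m\big)\Big(\theta_H-\theta_i-\sum_tq_td_t\Big)+\sum_tq_td_t\big(M(\theta_i)-m^t\big).$$
The first term is nonnegative by (10), and so is the second. If the second is zero, the first is positive. This proves the first part of (7).

*Step 5: The lower side.* Fix $i<\ell$ and $x\in(\theta_i,\theta_{i+1})$. Take $I=\{i+1,\dots,\ell\}$ and $H=\{j>\ell\}$, so that $\omega_I=1-w(x)$ and $\omega_H=1$. For $y\in[x,\theta_\ell]$, define
$$d_t(y)=w(y)-w^t(y)\ge0,\qquad \kappa(y)=\sum_{j\le\ell:\,\theta_j>y}\omega_j(\theta_H-\theta_j),\qquad \zeta(y)=\frac{M(y)-\Lambda'(y)}{\Omega(y)}>0.$$
Applying (10) to the set $\{j\le\ell:\theta_j>y\}$ gives
$$\sum_tq_td_t(y)\le\kappa(y).\tag{12}$$

The definitions give $M'=\zeta w$ almost everywhere, and
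$$\Omega(y)=\kappa(y)+w(y)(\theta_H-y),$$
$$\Omega(y)M(y)=\sum_{j\le\ell:\,\theta_j>y}\omega_j\big(\Lambda_H-\Lambda(\theta_j)\big)+w(y)\big(\Lambda_H-\Lambda(y)\big).$$
By these identities, the function $C(y)=M(y)(\theta_H-y)-\Lambda_H+\Lambda(y)$ satisfies $C(\theta_\ell)=0$ and $C'=-\zeta\kappa$. Evaluating them at $x$ yields
$$\omega_I(\Lambda_H-\Lambda_I)=\kappa(x)M(x)+w(x)C(x)=\kappa(x)M(x)+w(x)\int_x^{\theta_\ell}\zeta\kappa.\tag{13}$$

Next we bound the future slopes. We claim that
$$e_t:=M(x)+\int_x^{\theta_\ell}\zeta d_t-m^t>0.\tag{14}$$
Let $\hat w$ equal $w^t$ below $\theta_\ell$ and $w$ from $\theta_\ell$ on, and define $\hat\Omega$ and $\hat M$ from $\hat w$. By (11), $w^t/\hat w$ is nonincreasing, so $m^t<M^t(x)\le\hat M(x)$. For $z\in[x,\theta_\ell]$,
$$M(\theta_\ell)-\Lambda'(z)=\int_z^{\theta_\ell}\zeta w+\zeta(z)\Omega(z).$$
Therefore, by Fubini's theorem,
$$\begin{aligned}\hat\Omega(x)\big(M(\theta_\ell)-\hat M(x)\big)&=\int_x^{\theta_\ell}\big(M(\theta_\ell)-\Lambda'(z)\big)w^t(z)\,dz\\&=\int_x^{\theta_\ell}\zeta(y)\Big[w(y)\int_x^yw^t+w^t(y)\Omega(y)\Big]dy\\&\ge\hat\Omega(x)\int_x^{\theta_\ell}\zeta w^t.\end{aligned}$$
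The inequality uses $w\ge w^t$ and $\Omega\ge\hat\Omega$. Since $M(\theta_\ell)=M(x)+\int_x^{\theta_\ell}\zeta w$, claim (14) follows.

Multiply (9) by $\omega_I$ and substitute (13) and (14). The result is
$$\begin{aligned}\frac{d\omega_I}{dn}={}&\big(M(x)-m\big)\Big(\kappa(x)-\sum_tq_td_t(x)\Big)+\sum_tq_td_t(x)e_t\\&+\int_x^{\theta_\ell}\zeta(y)\Big[w(x)\kappa(y)-\sum_tq_td_t(x)d_t(y)\Big]dy.\end{aligned}$$
All three terms are nonnegative, by (12), (14), and $d_t(x)\le w(x)$. If the second is zero, the first is positive. This proves the second part of (7), and gives the contradiction.

*Step 6: Conclusion.* By (7), $w$ decreases pointwise in $n$. So, on each side, the distribution of $|g_j|$ under $\omega$ decreases in the first-order sense.

View $h$ as a concave function of $g$ and subtract a supporting line at $g=0$. This gives
$$h(\theta_j)=\alpha_0+\alpha_1g_j-|g_j|\chi_j,$$
where $\chi_j\ge0$ is nondecreasing in $|g_j|$ on each side. Since $\pi_j\propto\omega_j/|g_j|$ and $\mathbb E^\pi g=0$,
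$$\mathbb E^\pi h=\alpha_0-\frac{\sum_j\omega_j\chi_j}{\sum_j\omega_j/|g_j|}.$$
The numerator is nonnegative and nonincreasing in $n$, and the denominator is nondecreasing. □

**Proof of Proposition 2.** *Finite support, $\tilde\delta=\delta$.* Define $s^*(\varepsilon)$ by $\Gamma(\varepsilon,n',s^*(\varepsilon))=\Gamma(\varepsilon,n,s)$. Let $\pi$ and $\pi'$ be the vectors at $(n,s)$ and $(n',s^*(\varepsilon))$. These two states lie on the same level curve. By Lemmas 4 and 5,
$$\frac{ds^*}{d\varepsilon}=\frac{\mathbb E^{\pi}h-\mathbb E^{\pi'}h}{\operatorname{Cov}^{\pi'}(v_\varepsilon,\theta)}\le0.$$
If $G(n',s')>G(n,s)$, then $s'>s^*(0)\ge s^*(1)$. Hence $\tilde G(n',s')>\tilde G(n,s)$.

*Finite support, $\tilde\delta=0$.* By the previous case we may assume $\tilde\phi=\phi$. It suffices to show that the myopic index is nondecreasing along each level curve of $G$. By Lemma 4, this amounts to $m\ge m^\circ$ at every state, where $m^\circ$ is the ratio (6) computed under the posterior $\pi^\circ$.

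Let $c=\mathbb E^\pi v$ and $c^\circ=\mathbb E^{\pi^\circ}v$, so that $c\ge c^\circ$. Put
$$e_j=\pi_j\big(v(\theta_j)-c\big)-\alpha\,\pi_j^\circ\big(v(\theta_j)-c^\circ\big),$$
with $\alpha>0$ chosen so that $\sum_je_j\theta_j=0$. We also have $\sum_je_j=0$.

If $c^\circ\le v(\theta_j)\le c$, then $e_j\le0$. Below $c^\circ$, and again above $c$, the ratio $(v-c)/(v-c^\circ)$ is positive and nondecreasing. The ratio $\pi_j/\pi_j^\circ\propto D_j$ is nondecreasing too. Hence $\{j:e_j\le0\}$ is an interval of indices.

Subtract from $\Lambda$ its chord through the extreme atoms of this interval, or its tangent if they coincide. The result is nonpositive on the interval and nonnegative outside it. So $\sum_je_j\Lambda(\theta_j)\ge0$, which is the inequality $m\ge m^\circ$.

*General prior.* Fix $\theta_0\in\Theta$. Let $\mu^k$ be the image of $\mu$ under a map $\theta\mapsto\theta^k$ with finite range, where $\theta^k$ lies between $\theta_0$ and $\theta$ and tends to $\theta$. Then $|v(\theta^k)|\le|v(\theta)|+|v(\theta_0)|$, and likewise for $\tilde v$. Also,
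$$\sup_\tau|D_\tau(\theta^k)-D_\tau(\theta)|\le\sum_tt\delta^t\,\|p_{\theta^k}-p_\theta\|_1\to0.$$
Since $L_{n,s}$ is bounded and continuous, the numerator and denominator in (3) converge uniformly in $\tau$. So both indices converge at every state. The strict hypothesis holds under $\mu^k$ for large $k$, and the weak conclusion passes to the limit. □

### A.4. Comparative dynamics

**Proof of Proposition 3.** Write $z=(c,x)$ and $\tilde z=(\tilde c,\tilde x)$. Since $F_\theta(z)>0$, we have $c\le\min\{G_0,R(\theta)\}$. We may assume $\tilde c\le\tilde G_0$, for otherwise $\tilde F_{\theta'}(\tilde z)=0$.

Let $b_0=x$ if $c=G_0$, and $b_0=0$ otherwise. For $n\ge1$, let $b_n=\inf\{s:G(n,s)\ge c\}$. Up to null sets, $E(b)=\{Y\ge c,\ \xi>b_0\}$. By (5), for $\eta\in\operatorname{supp}\mu$,
$$F_\eta(z)\le\mathbb P_\eta(E(b)),\quad\text{with equality unless }c=R(\eta)<G_0.$$
Define $\tilde b$ in the same way, so that the same statement holds for the second DM. Since $c<R(\theta')$, it suffices to prove that $\mathbb P_{\theta'}(E(b))\ge\mathbb P_{\theta'}(E(\tilde b))$.

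If $\tilde c=R(\theta)<\tilde G_0$, then $c\le\tilde c<G_0$. By (4), $E(\tilde b)\subseteq E(b)$, and we are done.

Otherwise $\mathbb P_\theta(E(b))>\mathbb P_\theta(E(\tilde b))$, and it remains to check the hypothesis of Lemma 3. If it failed, there would be $n<n'$ with $\tilde b_n<b_n$ and $b_{n'}<\tilde b_{n'}$. Take $s'\in(b_{n'},\tilde b_{n'})$. Take $s\in(\tilde b_n,b_n)$ if $n\ge1$. If $n=0$, take $s=0$ and note that $c=G_0$. In both cases
$$G(n,s)\le c<G(n',s'),\qquad \tilde G(n',s')<\tilde c\le\tilde G(n,s).$$
This contradicts Proposition 2. □

**Proof of Theorem 1.** Because of the labels, scores have no atoms. So, if $F$ is the tail function of a score under a fixed or random quality, then $F(Z)$ is uniform. Also, each $u\in(0,1)$ equals $F(z(u))$ for some threshold $z(u)$, and $z(u)$ has the law of $Z$ when $u$ is uniform. Note finally that $R_\infty\ge r$.

(i) Let $\theta^*=\max_i\theta_i$. If $R(\theta^*)\le r$, neither DM makes a mistake. Otherwise, define $z(u)$ and $\tilde z(u)$ from $F_{\theta^*}$ and $\tilde F_{\theta^*}$, and let $u_0=\mathbb P_{\theta^*}(Y\ge r)$. By Proposition 1, the probability of no mistake is
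$$\sum_{i:\,\theta_i=\theta^*}\int_0^{u_0}\prod_{j\ne i}\big[1-F_{\theta_j}(z(u))\big]\,du.\tag{15}$$
By (4), $\tilde u_0\le u_0$. If $\theta_j=\theta^*$, the $j$-th factor is $1-u$ for both DMs.

Suppose that $\theta_j<\theta^*$. For $u<u'$ we have $F_{\theta^*}(z(u))<\tilde F_{\theta^*}(\tilde z(u'))$, so Proposition 3 gives $F_{\theta_j}(z(u))\le\tilde F_{\theta_j}(\tilde z(u'))$. The right side is monotone in $u'$. Letting $u'\downarrow u$, we obtain $F_{\theta_j}(z(u))\le\tilde F_{\theta_j}(\tilde z(u))$ for almost every $u$. Thus (15) is weakly smaller for the second DM.

(ii) Now define $z(u)$ from $F=\int F_\theta\,d\nu$, and let $u_0=\int\mathbb P_\theta(Y\ge r)\,d\nu$. The variables $W_i=F(Z_i)$ are independent and uniform, and $i^*$ a.s. has the smallest of them. Fix a real $x\ge r$ and let $H=\{\theta:R(\theta)>x\}$. Then
$$\mathbb P(R_\infty>x)=K\,\mathbb E\big[(1-W_1)^{K-1}\mathbf 1_{\{W_1<u_0\}};\ \theta_1\in H\big].$$
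The integrand is nonnegative and nonincreasing in $W_1$, and $\tilde u_0\le u_0$. So it suffices to show that, for each $u\in(0,1)$,
$$\mathbb P(W_1<u,\ \theta_1\in H)\ge\mathbb P(\tilde W_1<u,\ \theta_1\in H).$$
This is the inequality $\int_Hd\,d\nu\ge0$, where $d(\theta)=F_\theta(z(u))-\tilde F_\theta(\tilde z(u))$. By construction $\int d\,d\nu=0$, so it holds if $d\le0$ on $\operatorname{supp}\mu\setminus H$. If instead $d$ is positive at some point of that set, then $d\ge0$ on $H\cap\operatorname{supp}\mu$ by Proposition 3. □

### A.5. Population games

**Proof of Proposition 4.** Let $\sigma^k\to\sigma$ be steady states with $\gamma_k\to1$. Fix a role and drop its subscript. Write $\theta^k=\theta(\sigma^k)$ and $\theta=\theta(\sigma)$, and fix an action $a$ and $\varepsilon>0$.

Under $\theta$, on the event $\{i^*=a\}$, a.s. only $a$ is taken infinitely often. The final indices of the other actions are then at most $R(\theta_a)$. They are a.s. strictly lower, because $G_0\neq R(\theta_a)$ and $G(n,S_n)$ has no atoms for $n\ge1$.

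Let $C_T$ be the event that, after $T$ periods, action $a$ has been taken at least $T/2$ times and all other indices are below $c$. For $c<R(\theta_a)$ close enough to $R(\theta_a)$, we have $\mathbb P_\theta(C_T)\ge Q_a(\theta)-\varepsilon$ for all large $T$.

Choose $\eta$ with $c<R(\eta)<R(\theta_a)$. By Lemma 1, for large $T$,
$$\mathbb P_\eta\big(G(n,S_n)\le c\text{ for some }n\ge T/2\big)<\varepsilon.$$
By stochastic monotonicity, the same bound holds under $\theta_a^k$ for large $k$. On $C_T$ and outside this event, $a$ is taken in every period after $T$.

For fixed $T$, the probability of $C_T$ is continuous in the qualities. Hence $\liminf_k\sigma_a^k\ge Q_a(\theta)-2\varepsilon$. So $\sigma_a\ge Q_a(\theta)$ for all $a$, and equality follows because both vectors sum to one. □
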